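\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\E}{{\rm E}}
\newcommand{\CV}{{\rm C}}
\newcommand{\hxi}{\hat{\pmb{\xi}}}
\newcommand{\x}{\pmb{x}}
\newcommand{\y}{\pmb{y}}
\newcommand{\X}{\pmb{X}}
\newcommand{\g}{\pmb{g}}
\newcommand{\De}{\pmb{\Delta}}

\begin{document}

\title{Exact approximation thresholds for Wasserstein robust combinatorial optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with minimizing the worst-case Conditional Value at Risk, at level $\alpha$, of the cost of a combinatorial solution over a Wasserstein ball. Jackiewicz, Kasperski and Zieli\'nski proved that this problem is strongly NP-hard, and gave ratios of $1/\alpha$ for the unrestricted support and of an instance-dependent size for box supports. Here the best ratio attainable in polynomial time, unless P${}={}$NP, is determined for all three problems covered by their hardness result. For representatives selection and spanning tree, it equals the Conditional Value at Risk of a Poisson variable with mean one, which is about $3.04$ for $\alpha=0.1$. For shortest path it equals $1/\alpha$. The results hold for every risk level, radius and $q$-norm, and for bounded and unbounded boxes. For $\alpha=1$ and $q>1$ the problems are shown to be strongly NP-hard and to admit a polynomial time approximation scheme.
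\end{abstract}

\section{Introduction}

When the costs in a combinatorial optimization problem $\mathcal{P}$ are known only through a sample of size $N$, a solution can be protected against all distributions that are close to the empirical one in the Wasserstein metric~\cite{KE18,GK23}. A risk-averse decision maker then minimizes the largest Conditional Value at Risk (CVaR)~\cite{RU00} over these distributions. The resulting problem, called $\textsc{Distr}~\mathcal{P}$, was studied for shortest paths by Wang et al.~\cite{WYSZ20}, and for general $\mathcal{P}$ by Jackiewicz, Kasperski and Zieli\'nski~\cite{JKZ}.

The latter paper is our starting point. Its Theorem~2 and the corollaries show that, for each risk level $\alpha\in(0,1)$, the problem is strongly NP-hard when $\mathcal{P}$ is \textsc{Representatives Selection} (\textsc{RS}), \textsc{Spanning Tree} or \textsc{Shortest Path}. This does not exclude an approximation scheme. On the positive side, \cite{JKZ} gives the ratio $1/\alpha$ (for $\alpha\ge 1/N$) when the support is unrestricted. For a box support, \cite[Theorem~5]{JKZ} gives a ratio $c$ that grows without bound as the radius of the ball decreases, and the algorithm has to solve an NP-hard CVaR problem exactly.

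We close the gap between these bounds. Let $\Pi$ be a Poisson random variable with mean~1, and let
\begin{equation}\label{rho}
\rho(\alpha)={\rm CVaR}^\alpha[\Pi]=\min_{m\in\{0,1,2,\dots\}}\Big(m+\frac1\alpha\E[\Pi-m]_+\Big),
\end{equation}
where $[s]_+=\max\{0,s\}$. We show that the approximation threshold is $\rho(\alpha)$ for \textsc{RS}, \textsc{Spanning Tree} and matroid bases in general, and $1/\alpha$ for \textsc{Shortest Path}. The function $\rho$ is nonincreasing, $\rho(\alpha)\le 1/\alpha$, $\rho(1/e)=2$, and $\rho(\alpha)\sim\ln(1/\alpha)/\ln\ln(1/\alpha)$ as $\alpha\to0$. Some values are shown below.
\[
\begin{array}{c|ccccc}
\alpha&1&0.5&0.1&0.05&0.01\\ \hline
\rho(\alpha)&1&1.74&3.04&3.47&4.43\\
1/\alpha&1&2&10&20&100
\end{array}
\]
For an arbitrary problem $\mathcal{P}$, we also replace the ratio $c$ by $2+\delta$, using a logarithmic number of calls to the same CVaR solver.

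Let us describe the other related work. The empirical CVaR is an ordered weighted average (OWA), and the ratio $1/\alpha$ comes from the OWA algorithm of~\cite{KZ15}. Baak et al.~\cite{BGKZ} derived further ratios for OWA by comparing it with $\ell_p$-norms. Their inapproximability results for nonincreasing weights need a largest weight above $1/\log N$, so they do not apply to a fixed $\alpha$. Poisson variables are known to govern the approximability of problems with power costs~\cite{MS18}, of congestion games~\cite{PG21} and of concave coverage~\cite{BFF21}. The work closest to our lower bounds is that of Carlson, Makarychev and Mosenzon~\cite{CMM25,CMM26} on paths with an $\ell_p$ objective. We use the same gadget, which goes back to Feige~\cite{F98}, and a variant of their graph substitution. Our algorithm for the empirical CVaR follows the Poisson comparison approach of~\cite{MS18,BFF21}. All of these works concern an explicit list of cost coordinates. The main difficulty here is the Wasserstein ball with a bounded support, under which the cost in a single realization is no longer linear in the solution. We show that this changes the ratio by an arbitrarily small amount, although it suffices to make the problem with $\alpha=1$ strongly NP-hard.

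Section~\ref{secform} contains the definitions and the main theorem. In Section~\ref{seccvar} we prove the lower bounds and approximate the empirical CVaR. Section~\ref{secdistr} extends the algorithms to the Wasserstein ball. Two lemmas based on standard arguments are proved in the Appendix.

\section{Problem formulation}\label{secform}

The deterministic problem is $\mathcal{P}:\min_{\x\in\mathcal{X}}\pmb{\xi}^T\x$, where $\emptyset\ne\mathcal{X}\subseteq\{0,1\}^n$ and $\pmb{\xi}\in\Rset^n_+$. In \textsc{Matroid Base}, $\mathcal{X}$ consists of the bases of a matroid given by an independence oracle. Its special cases include \textsc{Spanning Tree} and \textsc{RS}. In \textsc{RS}, the set $[n]=\{1,\dots,n\}$ is partitioned into groups and one element is chosen from each group. Replacing the groups with bundles of parallel arcs, joined in series, shows that \textsc{RS} is a special case of both \textsc{Spanning Tree} and \textsc{Shortest Path}.

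The support is a \emph{box} $\Xi=\{\pmb{\xi}\in\Rset^n:\pmb{a}\le\pmb{\xi}\le\pmb{b}\}$ with $\pmb{a}\ge\pmb{0}$. We allow $b_j=\infty$, so $\Rset^n_+$ is a box, and we put $0\cdot\infty=0$. The input contains a sample $\hxi_1,\dots,\hxi_N\in\Xi$, a radius $\epsilon\ge0$ and a risk level $\alpha\in(0,1]$. All finite data are rational. We fix $q\in[1,\infty]$, rational or infinite, and define $p$ by $1/p+1/q=1$. The ball $\mathbb{B}_\epsilon$ consists of the distributions on $\Xi$ that can be coupled with the empirical distribution at an expected $q$-norm distance of at most $\epsilon$. With ${\rm CVaR}^\alpha[Z]=\inf_t(t+\frac1\alpha\E[Z-t]_+)$, the problem is
\[
\textsc{Distr}~\mathcal{P}:\quad\min_{\x\in\mathcal{X}}F(\x),\qquad
F(\x)=\sup_{\mathbb{Q}\in\mathbb{B}_\epsilon}{\rm CVaR}^\alpha_{\mathbb{Q}}[\tilde{\pmb{\xi}}{}^T\x].
\]
Its special case with $\epsilon=0$ is called $\textsc{CVaR}~\mathcal{P}$. Our main result is the following.

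\begin{thm}\label{main}
Fix $q$ and $\delta>0$.
\begin{enumerate}
\item[(a)] \textsc{Distr Matroid Base} is approximable within $\rho(\alpha)+\delta$, and \textsc{Distr Shortest Path} in arbitrary directed graphs is approximable within $1/\alpha+\delta$, in deterministic polynomial time. The box, $\epsilon$ and $\alpha\in(0,1]$ are a part of the input.
\item[(b)] For all fixed $\alpha\in(0,1)$ and $\epsilon\ge0$, it is NP-hard to approximate \textsc{Distr RS} and \textsc{Distr Spanning Tree} within $\rho(\alpha)-\delta$, and \textsc{Distr Shortest Path} in series-parallel graphs within $1/\alpha-\delta$. This holds for $\Xi=\Rset^n_+$ as well as for bounded boxes.
\item[(c)] For $\alpha=1$, $q>1$ and $\Xi=[0,1]^n$, these three problems are strongly NP-hard and have no FPTAS unless {\rm P${}={}$NP}.
\end{enumerate}
\end{thm}

We need some notation. Let $r=\epsilon/\alpha$, $\pmb{d}_i=\pmb{b}-\hxi_i$ and $W=\{\pmb{w}\in[0,\frac1{\alpha N}]^N:\sum_iw_i=1\}$. The componentwise product of vectors is denoted by $\circ$. The CVaR of equally likely values $v_1,\dots,v_N\ge0$ is
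\begin{equation}\label{cvar}
\CV[v_i]=\max_{\pmb{w}\in W}\sum_{i=1}^Nw_iv_i=\min_{t\ge0}\Big(t+\frac1{\alpha N}\sum_{i=1}^N[v_i-t]_+\Big),
\end{equation}
and the minimum is attained at one of the $v_i$. The next lemma is a form of the standard Wasserstein duality~\cite{KE18,GK23}.

\begin{lem}\label{dual}
For each $\x\in\{0,1\}^n$,
\begin{equation}\label{primalF}
F(\x)=\sup\Big\{\sum_iw_i(\hxi_i+\De_i)^T\x:\ \pmb{w}\in W,\ \pmb{0}\le\De_i\le\pmb{d}_i,\ \sum_iw_i\|\De_i\|_q\le r\Big\}.
\end{equation}
Let $c_{ij}(z)=\hat\xi_{ij}+(1-z)d_{ij}$. If $\epsilon>0$, then also
\begin{equation}\label{dualF}
F(\x)=\min\Big\{\lambda r+\CV\Big[\sum_jc_{ij}(z_{ij})x_j\Big]:\ \pmb{z}_i\in[0,1]^n,\ \|\pmb{z}_i\circ\x\|_p\le\lambda,\ i\in[N]\Big\}.
\end{equation}
\end{lem}
\begin{proof}
The proof is given in Appendix~\ref{app}.
\end{proof}

Formula~(\ref{primalF}) implies
\begin{equation}\label{sandwich}
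\CV[\hxi_i^T\x]\le F(\x)\le\min\{\pmb{b}^T\x,\ \CV[\hxi_i^T\x]+r\|\x\|_p\}.
\end{equation}
Choosing $\De_i=[\De-\hxi_i]_+$ in it, we also get
\begin{equation}\label{basic}
F(\x)\ge\De^T\x\qquad\text{whenever }\pmb{0}\le\De\le\pmb{b}\text{ and }\|\De\|_q\le r.
\end{equation}

We work with the whole ball, as in the definition of the problem in~\cite{JKZ}. We do not use \cite[Lemma~1]{JKZ}, which restricts the ball to distributions with $N$ equally likely atoms, because this restriction can lower the value. For example, if $n=N=1$, $\hat\xi_1=0$, $\Xi=[0,1]$ and $\alpha=\epsilon=\frac12$, then $F(1)=1$, whereas a single atom yields at most $\frac12$. The proofs of parts (b) and (c) apply to the restricted model too.

\section{Approximability of the Conditional Value at Risk}\label{seccvar}

\subsection{Lower bounds}

We use the hardness of \textsc{Label Cover}~\cite{ALMSS,R98} (see~\cite{F98} for the regular version). An instance consists of a bipartite graph $(V_1\cup V_2,E)$, in which all nodes of $V_2$ have the same degree, and maps $\pi_{uv}:L\to R$ for $uv\in E$, $u\in V_1$. A labeling assigns labels $l_u\in L$ to $V_1$ and $l_v\in R$ to $V_2$. It satisfies $uv$ if $\pi_{uv}(l_u)=l_v$. For each $\theta>0$ there are fixed finite sets $L,R$ for which it is NP-hard to distinguish \emph{yes-instances}, where some labeling satisfies all edges, from \emph{no-instances}, where each labeling satisfies at most a fraction $\theta$ of them.

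The following lemma restates the gadget of~\cite{F98,CMM25} in terms of distributions.

\begin{lem}\label{gap}
Fix an integer $k\ge2$ and $\eta>0$. \textsc{Label Cover} with $\theta=\eta/k^2$ can be transformed in polynomial time into \textsc{RS} with a 0-1 sample $\hxi_i=\sum_{s=1}^k\pmb{\xi}_i^s$, where each $\pmb{\xi}_i^s$ is a 0-1 vector supported in a single group. For a uniformly random $i$, the variables $Y_s=(\pmb{\xi}_i^s)^T\x\in\{0,1\}$ have the following properties.
\begin{enumerate}
\item[(i)] $\E Y_s=1/k$ for each $\x\in\mathcal{X}$.
\item[(ii)] For a yes-instance, some $\x\in\mathcal{X}$ has $Y_1+\dots+Y_k=1$ for all $i$.
\item[(iii)] For a no-instance and each $\x\in\mathcal{X}$, the vector $(Y_1,\dots,Y_k)$ is within total variation distance $\eta$ of $k$ independent Bernoulli variables with mean $1/k$.
\end{enumerate}
\end{lem}
\begin{proof}
The groups are $\{u\}\times L$ for $u\in V_1$, so solutions are labelings of $V_1$. There is one index $i=(v,u_1,\dots,u_k,\omega)$ for each $v\in V_2$, each sequence of $k$ neighbors of $v$, with repetitions allowed, and each map $\omega:R\to[k]$. The vector $\pmb{\xi}_i^s$ has ones at the elements $(u_s,l)$ with $\omega(\pi_{u_sv}(l))=s$. These $k$ vectors have disjoint supports.

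We have $Y_s=1$ if and only if $\omega$ maps the projected label $\pi_{u_sv}(l_{u_s})$ to $s$. This gives~(i). If all edges are satisfied, then the $k$ projected labels are equal, which gives~(ii). Given $v,u_1,\dots,u_k$ with distinct projected labels, the $Y_s$ are independent. Let $\mu_v$ be the distribution of the projected label of a random neighbor of $v$. In a no-instance, two given positions have equal projected labels with probability
\[
\E_v\sum_{c\in R}\mu_v(c)^2\le\E_v\max_{c\in R}\mu_v(c)\le\theta,
\]
since the middle term is the fraction of edges satisfied when each $v$ takes its most likely label. A union bound over the pairs of positions proves~(iii).
\end{proof}

\begin{thm}\label{hard}
Fix $\alpha\in(0,1)$ and $\delta>0$. It is NP-hard to distinguish instances of \textsc{CVaR RS} with optimal value $1$ from those with optimal value at least $\rho(\alpha)-\delta$. For \textsc{CVaR Shortest Path} in series-parallel graphs, it is NP-hard to distinguish the optimal values $1$ and $1/\alpha$.
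\end{thm}
\begin{proof}
Apply Lemma~\ref{gap}. The cost $Z=\sum_sY_s$ of each solution has mean~1, so the optimal value for a yes-instance is~1. Choose $T$ with ${\rm CVaR}^\alpha[\min\{\Pi,T\}]\ge\rho(\alpha)-\delta/2$. The binomial distribution with parameters $k$ and $1/k$ tends to that of $\Pi$ in total variation. Hence we can fix $k$ and $\eta$ so that, for a no-instance, $Z$ is always within distance $\alpha\delta/(2T)$ of $\Pi$. The CVaRs of $\min\{Z,T\}$ and $\min\{\Pi,T\}$ then differ by at most $\delta/2$, and the first claim follows.

For the second claim, take $k=2$ and $\eta=\alpha^2/8$. Let $G$ be the series-parallel graph of the \textsc{RS} instance. We define graphs $G_h$ together with their samples. The graph $G_0$ is one arc with a single realization, of cost~1. To get $G_{h+1}$, replace each arc $j$ of $G$ with a copy of $G_h$. The realizations are indexed by all triples $(i,i_1,i_2)$, where $i$ is an index for $G$ and $i_1,i_2$ are indices for $G_h$. Under $(i,i_1,i_2)$, arc $j'$ of copy $j$ costs
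\[
\sum_{s=1}^2\xi_{ij}^s\cdot(\text{the cost of }j'\text{ in }G_h\text{ under }i_s).
\]
The graphs are series-parallel, and the instance has polynomial size for constant $h$.

A path in $G_{h+1}$ consists of a path $\x$ in $G$ and a subpath in each visited copy. Given $i$, let $j_s$ be the arc that $\x$ takes from the group of $\pmb{\xi}^s_i$, and let $Z_s$ be the cost in $G_h$, under $i_s$, of the subpath in copy $j_s$. The whole path costs $Y_1Z_1+Y_2Z_2$, and $Z_1,Z_2$ are independent given $i$. By induction, every path has mean cost~1, and for a yes-instance some path costs~1 in all realizations.

For a no-instance, let $\beta_h$ be the maximum, over the paths of $G_h$, of the probability of a positive cost. By~(iii),
\[
\beta_{h+1}\le\max_{\x}\E\big(1-(1-\beta_h)^{Y_1+Y_2}\big)\le1-\Big(1-\frac{\beta_h}2\Big)^2+\eta=\beta_h-\frac{\beta_h^2}4+\frac{\alpha^2}8.
\]
The right-hand side is increasing in $\beta_h\in[0,1]$, and it is at most $\beta_h-\alpha^2/8$ when $\beta_h\ge\alpha$. Thus $\beta_h\le\alpha$ for $h=\lceil8/\alpha^2\rceil$. By~(\ref{cvar}), a nonnegative cost that has mean~1 and is positive with probability at most $\alpha$ has CVaR equal to $1/\alpha$.
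\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b) and (c)]
For (b), apply Theorem~\ref{hard} with $\delta/2$, multiply all costs by $A$, and take any box containing the sample. By~(\ref{sandwich}), $F$ exceeds the empirical CVaR by at most $rn$. The required gap remains when $A$ is a large enough constant times $n$.

For (c), apply Lemma~\ref{gap} with $k=2$ and $\eta=1/8$, and let $\ell$ be the number of groups. Replace each realization by its complement to $\pmb{1}$, so that the $\pmb{d}_i$ are the original realizations. Put $\epsilon=1/8$. By~(\ref{primalF}) and~(i),
\[
F(\x)=\ell-1+\max\Big\{\frac1N\sum_i\De_i^T\x:\ \pmb{0}\le\De_i\le\pmb{d}_i,\ \frac1N\sum_i\|\De_i\|_q\le\frac18\Big\}.
\]
The solution from~(ii) has $\De_i^T\x\le\|\De_i\|_q$, so its value is at most $\ell-1+1/8$. For a no-instance and any $\x$, a fraction $\phi\ge1/8$ of the indices have $\pmb{d}_i^T\x=2$. Take $\De_i=2^{-1/q}(8\phi)^{-1}\pmb{d}_i\circ\x$ for them and $\De_i=\pmb{0}$ for the others. This gives $F(\x)\ge\ell-1+2^{1/p}/8$. Since $p<\infty$, the two cases differ by a factor $1+\Omega(1/n)$, and all costs are 0 or~1.
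\end{proof}

Some restriction on the support is necessary in Theorem~\ref{main}(a). If $\Xi$ is the convex hull of the sample from Lemma~\ref{gap} and $\epsilon=n$, then $F(\x)=\max_i\hxi_i^T\x$ for every $\alpha$. For $\eta<k^{-k}$, the optimal value is 1 or $k$ in the two cases. So no constant ratio is possible for general convex supports unless P${}={}$NP, as also follows from~\cite{DW13}.

\subsection{Upper bounds}

In Section~\ref{secdistr} we will need a guarantee that loses nothing on an additional linear term. A \emph{$\kappa$-procedure} for $\mathcal{P}$ takes vectors $\pmb{c},\pmb{\xi}_1,\dots,\pmb{\xi}_N\in\Rset^n_+$ and returns $\x'\in\mathcal{X}$ such that
\[
\pmb{c}^T\x'+\CV[\pmb{\xi}_i^T\x']\le\pmb{c}^T\x+\kappa\,\CV[\pmb{\xi}_i^T\x]\qquad\text{for all }\x\in\mathcal{X}.
\]
Solving $\textsc{CVaR}~\mathcal{P}$ exactly for the sample $\pmb{c}+\pmb{\xi}_i$ is a 1-procedure. Solving $\mathcal{P}$ for the costs $\pmb{c}+\frac1{\alpha N}\sum_i\pmb{\xi}_i$ is a $(1/\alpha)$-procedure, as in~\cite{KZ15,JKZ}, because CVaR lies between the mean and $1/\alpha$ times the mean.

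For matroids we use two known tools. Given $\y\in[0,1]^n$, let $\X^{\y}$ be the vector of independent Bernoulli variables with means $y_j$. The first tool is the Poisson comparison (see, e.g.,~\cite{MS18,BFF21}).

\begin{lem}\label{poisson}
If $\pmb{u}\in[0,t]^n$ and $\pmb{u}^T\y\le t$, then $\E[\pmb{u}^T\X^{\y}-mt]_+\le t\,\E[\Pi-m]_+$ for each $m\ge0$.
\end{lem}
\begin{proof}
We may assume $t=1$. A convex function $\varphi$ lies below the line through $(0,\varphi(0))$ and $(1,\varphi(1))$ on $[0,1]$, and on or above it at all nonnegative integers. Hence $\E\varphi(u_jX^{\y}_j)\le\E\varphi(\Pi_j)$, where $\Pi_j$ is Poisson with mean $u_jy_j$. So the left-hand side does not decrease when the summands are replaced, one at a time, with independent variables $\Pi_j$. Their sum is Poisson with mean at most~1, and is stochastically dominated by $\Pi$.
\end{proof}

The second tool is deterministic pipage or swap rounding~\cite{CCPV,CVZ}.

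\begin{lem}\label{swap}
Let $\Phi(\x)=\sum_h\varphi_h(\pmb{a}_h^T\x)$, where $\pmb{a}_h\ge\pmb{0}$ and the $\varphi_h$ are convex. Assume that the function $\y\mapsto\E\Phi(\X^{\y})$ is computable in polynomial time. Given a rational point $\y$ of the base polytope of a matroid, a base $\x'$ with $\Phi(\x')\le\E\Phi(\X^{\y})$ can be found in polynomial time.
\end{lem}
\begin{proof}
The proof is given in Appendix~\ref{app}.
\end{proof}

\begin{thm}\label{matroid}
\textsc{Matroid Base} has a $(\rho(\alpha)+\delta)$-procedure that runs in time polynomial in the input size and $1/\delta$.
\end{thm}
\begin{proof}
The function~(\ref{cvar}) is the same for all $\alpha\le1/N$, so assume $\alpha\ge1/N$. Then $\rho=\rho(\alpha)\le N$, and the minimum in~(\ref{rho}) is attained at some $m\le N$. Let $\eta=\min\{\delta,1\}/(3N)$. We try all $m\le N$. We also try $t=0$ and all $t$ in a geometric grid with ratio $1+\eta$, which covers the interval from the smallest positive $\xi_{ij}$ to $n\max_{ij}\xi_{ij}$. The best solution found is returned.

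Consider the minimizing $m$. We split each cost into a bounded part and an excess, in the spirit of the truncation used in stochastic load balancing (see~\cite{IS20}), and let a linear program choose the split:
\[
\begin{array}{ll}
\min&\displaystyle\pmb{c}^T\y+\frac1{\alpha N}\sum_{i,j}(\xi_{ij}y_j-U_{ij})\\[2mm]
&0\le U_{ij}\le\min\{\xi_{ij},t\}\,y_j,\qquad\sum_jU_{ij}\le t,\qquad\y\in{\rm conv}(\mathcal{X}).
\end{array}
\]
It is solvable in polynomial time~\cite{GLS}. Denote its value by $LP(t)$. Let $u_{ij}$ be $U_{ij}/y_j$ (or~0 if $y_j=0$), rounded down to a multiple of $\eta\alpha t/n$, and put
\[
\Phi(\x)=\pmb{c}^T\x+mt+\frac1{\alpha N}\sum_i\big([\pmb{u}_i^T\x-mt]_++(\pmb{\xi}_i-\pmb{u}_i)^T\x\big).
\]
By~(\ref{cvar}), $\Phi(\x)\ge\pmb{c}^T\x+\CV[\pmb{\xi}_i^T\x]$. By Lemma~\ref{poisson}, $\E\Phi(\X^{\y})\le LP(t)+(\rho+\eta)t$, where $\eta t$ pays for rounding the $u_{ij}$. Each $\pmb{u}_i^T\x$ takes polynomially many values, so the expectations can be computed by dynamic programming. Lemma~\ref{swap} thus yields a base of value at most $LP(t)+(\rho+\eta)t$.

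Fix $\x\in\mathcal{X}$. Let $K=\CV[\pmb{\xi}_i^T\x]$, and let $t_0\le K$ be a minimizer in~(\ref{cvar}) equal to some $\pmb{\xi}_i^T\x$. One of the tried values satisfies $t_0\le t\le(1+\eta)t_0$. For $\y=\x$ we can choose $\sum_jU_{ij}=\min\{t,\pmb{\xi}_i^T\x\}$, so $LP(t)\le\pmb{c}^T\x+K-t_0$. The value obtained is therefore at most $\pmb{c}^T\x+(\rho+\eta)(1+\eta)K\le\pmb{c}^T\x+(\rho+\delta)K$.
\end{proof}

\section{Approximating the Wasserstein distributionally robust problem}\label{secdistr}

In this section we prove Theorem~\ref{main}(a). The case $\epsilon=0$ has been settled above, so let $r>0$. We denote by $\x^*$ an optimal solution, and by $\x^0$ a minimizer of $\pmb{b}^T\x$ over $\mathcal{X}$. The latter is found by one call to a $\kappa$-procedure with a zero sample, after the infinite $b_j$ have been replaced with a number exceeding the sum of the finite ones.

\subsection{The case $q=1$}

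The following formula was shown for $\alpha=l/N$ in~\cite[Proposition~4]{JKZ}.

\begin{prop}\label{qone}
If $q=1$, then $F(\x)=\min\{\pmb{b}^T\x,\CV[\hxi_i^T\x]+r\}$. Consequently, two calls to a $\kappa$-procedure give a $\kappa$-approximate solution to $\textsc{Distr}~\mathcal{P}$.
\end{prop}
\begin{proof}
One inequality is~(\ref{sandwich}). For the other, take in~(\ref{primalF}) a vector $\pmb{w}$ attaining $\CV[\hxi_i^T\x]$. Increase the vectors $\De_i$ with $w_i>0$ on the support of $\x$, so that $\De_i^T\x=\|\De_i\|_1$, until the budget $r$ is spent or all their upper bounds are reached. For the last claim, minimize the two terms separately and return the better solution.
\end{proof}

\subsection{A distorted sample and small risk levels}

As in~\cite{JKZ}, we minimize CVaR for a sample moved towards $\pmb{b}$. The difference is that each coordinate is contracted by its own factor and a linear term is added. We enumerate a Lagrange multiplier, as Bertsimas and Sim~\cite{BS03} do for budgeted uncertainty.

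\begin{thm}\label{distort}
For any problem $\mathcal{P}$, any box and $\delta\in(0,1)$, a $(\max\{2,\kappa\}+\delta)$-approximate solution to $\textsc{Distr}~\mathcal{P}$ can be found with $O(\delta^{-1}\log(n+1))$ calls to a $\kappa$-procedure and polynomial additional work.
\end{thm}
\begin{proof}
For $\tau>0$ put $g_j=\min\{b_j,\tau\}$ and $\theta_j=g_j/b_j$, with $\theta_j=0$ if $b_j\in\{0,\infty\}$. Let
\[
S_\tau(\x)=\CV\Big[\sum_j(1-\theta_j)\hat\xi_{ij}x_j\Big].
\]
The numbers $\Delta_{ij}=x_j(g_j-\theta_j\hat\xi_{ij})$ satisfy $0\le\Delta_{ij}\le\min\{d_{ij},g_jx_j\}$. So~(\ref{primalF}) gives
\begin{equation}\label{low}
F(\x)\ge\g^T\x+S_\tau(\x)\qquad\text{if }\|\g\circ\x\|_q\le r.
\end{equation}
Conversely, $\theta_j\hat\xi_{ij}\le g_j$. Writing $\De=\sum_iw_i\De_i$ in~(\ref{primalF}), we get for every $\x$
\begin{equation}\label{up}
F(\x)\le\g^T\x+S_\tau(\x)+\max\{\De^T\x:\ \pmb{0}\le\De\le\pmb{b},\ \|\De\|_q\le r\}.
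\end{equation}
If $q=\infty$, take $\tau=r$. Then $\g^T\x+S_\tau(\x)\le F(\x)\le2\g^T\x+S_\tau(\x)$ for all $\x$, and one call with $\pmb{c}=2\g$ suffices.

Let $q<\infty$ and $\mu=1/(q\tau^{q-1})$. The function $s-\mu s^q$ attains its maximum over $[0,b_j]$ at $g_j$. Hence the maximum in~(\ref{up}) is at most $\mu r^q+\sum_j(g_j-\mu g_j^q)x_j$. With $c_j=2g_j-\mu g_j^q\in[g_j,2g_j]$, we obtain
\[
F(\x)\le\overline F_\tau(\x):=\mu r^q+\pmb{c}^T\x+S_\tau(\x).
\]
For each $\tau=(1+\eta)^hr/n\le r$, $h=0,1,\dots$, apply the procedure to $\pmb{c}^T\x+S_\tau(\x)$, and attach the bound $\overline F_\tau(\x^\tau)$ to its output $\x^\tau$. Attach the bound $\pmb{b}^T\x^0$ to $\x^0$. Return the solution with the smallest bound.

If $\|\pmb{b}\circ\x^*\|_q\le r$, then $F(\x^*)\ge\pmb{b}^T\x^*\ge\pmb{b}^T\x^0$ by~(\ref{basic}), and the output is optimal. Otherwise, by continuity, $\|\g\circ\x^*\|_q=r$ for some $\tau\in[r/n,r]$. The nearest grid point not above it satisfies $\|\g\circ\x^*\|_q\le r\le(1+\eta)\|\g\circ\x^*\|_q$. Since $\mu g_j^q\le g_j$, at this point
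\[
\overline F_\tau(\x^\tau)\le\mu r^q+\pmb{c}^T\x^*+\kappa S_\tau(\x^*)\le\big(1+(1+\eta)^q\big)\g^T\x^*+\kappa S_\tau(\x^*).
\]
Rounding $\mu r^q$ and the $c_j$ up to rationals, within a factor $1+\eta$, multiplies only the first term on the right by $1+\eta$. The claim follows from~(\ref{low}) for a suitable $\eta=\Theta(\delta)$.
\end{proof}

For $\kappa=1$, this is the announced replacement of the ratio $c$ by $2+\delta$. Combined with the procedures of Section~\ref{seccvar}, it proves Theorem~\ref{main}(a) for $\alpha\le1/e$, with a running time polynomial in $1/\delta$. It also determines two further thresholds.

\begin{cor}
If $\mathcal{P}$ is polynomially solvable and $\alpha\le1/2$, then $\textsc{Distr}~\mathcal{P}$ with a box support is approximable within $1/\alpha+\delta$. The ratio $1/\alpha-\delta$ is NP-hard to attain for \textsc{Minimum Assignment} and \textsc{Minimum $s$-$t$ Cut}.
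\end{cor}
\begin{proof}
Only the lower bounds remain to be shown. Exchanging series and parallel compositions in the graph $G_h$ of Theorem~\ref{hard} turns its paths into the minimal cuts. For assignments, split each inner node of $G_h$ into a tail copy and a head copy, joined by an edge of cost~0. Since $G_h$ is acyclic, the perfect matchings of this bipartite graph correspond to its paths. Positive radii are handled by scaling, as before.
\end{proof}

\subsection{Large risk levels}

It remains to treat $q>1$, so that $p<\infty$, and $\alpha\ge1/3$. Here a factor of 2 can be too large, so we round formulation~(\ref{dualF}) directly. Rounding may violate the constraint $\|\pmb{z}_i\circ\x\|_p\le\lambda$ in some realizations, and the $b_j$ can be much larger than the optimal value. We will show that a violated realization can still be repaired at a bounded cost, by spending the whole allowance $\lambda$ on the elements with large $b_j$. We then make violations rare.

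\begin{thm}\label{large}
For fixed $q>1$ and $\delta>0$, the claim of Theorem~\ref{main}(a) holds for $\alpha\in[1/3,1]$.
\end{thm}

For matroids, let $\kappa=\rho(\alpha)$ and let $m\le3$ be a minimizer in~(\ref{rho}); the algorithm tries all four values. For paths, let $\kappa=1/\alpha$ and $m=0$. In both cases $\kappa\le3$. Fix a rational $\eta\in(0,1/10]$ with $\eta^p$ rational, and define the constants
\[
M=\eta^{-p},\qquad\sigma=\frac{\eta}{16M^5}.
\]

By~(\ref{basic}), $F(\x)\ge\min\{r,\pmb{b}^T\x\}$. So $\x^0$ is optimal if $\pmb{b}^T\x^0\le r$. Otherwise $r\le F(\x^*)\le n(r+\max_{ij}\hat\xi_{ij})$. Fix a rational $\gamma\in(1,1+\eta]$ with $\gamma^p$ rational. We try polynomially many values $V=r\gamma^h$, $h\ge1$, one of which satisfies $F(\x^*)<V\le(1+\eta)F(\x^*)$. In each trial we divide the sample, the box and the radius by $V$. Then $r<1$, and $F(\x^*)<1$ for the right $V$. In the scaled instance put
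\[
\tau=r^p,\qquad g_j=\min\{b_j,\tau\},\qquad H=\{j:b_j>M\tau\}.
\]
Let $D\subseteq[0,3]$ be a set of $O(n)$ rationals with rational $p$th powers, containing 0 and~1, such that $D\cap[s,s+\eta/n]\ne\emptyset$ for each $s\in[0,2]$. Such a set is obtained by raising a uniform grid to the power equal to the denominator of $p$. Let $D_j=\{1\}$ if $b_j=\infty$, and otherwise let
\[
D_j=\{z\in D\cap[0,1]:\ \tau z^p\le Mg_j\}.
\]

\begin{lem}\label{struct}
If $F(\x^*)<1$, then $\g^T\x^*\le1$, and there are $\nu,t\in D$ and $z_{ij}\in D_j$ such that
\begin{gather*}
\tau\sum_{j\in H}x_j^*\le\nu^p,\qquad\tau\sum_jz_{ij}^px_j^*\le\nu^p\quad(i\in[N]),\\
\nu+t+\frac1{\alpha N}\sum_i\Big[\sum_jc_{ij}(z_{ij})x^*_j-t\Big]_+\le1+5\eta.
\end{gather*}
\end{lem}
\begin{proof}
If $\g^T\x^*>1$, choose $\pmb{0}\le\De\le\g\circ\x^*$ with $\|\De\|_1=1$. Then $\|\De\|_q\le\|\De\|_\infty^{1/p}\le r$, and~(\ref{basic}) gives $F(\x^*)\ge1$, a contradiction.

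Take optimal $\lambda$ and $\pmb{z}_i$ in~(\ref{dualF}), and let $\nu_0=\lambda r<1$. Then $\tau\sum_jz_{ij}^px_j^*\le\nu_0^p$. Let $s=\tau\sum_{j\in H}x_j^*$, and suppose that $s^{1/p}>\nu_0+\eta$. For $j\in H$ we have $c_{ij}(z)\ge M\tau(1-z)$. By H\"older's inequality, for every $i$,
\[
\sum_jc_{ij}(z_{ij})x^*_j\ge M\Big(s-\tau\sum_{j\in H}z_{ij}x_j^*\Big)\ge Ms^{1-1/p}(s^{1/p}-\nu_0)\ge M\eta^p=1.
\]
This again contradicts $F(\x^*)<1$. Hence $s\le(\nu_0+\eta)^p$.

For $x_j^*=0$, choose any $z_{ij}\in D_j$. Round the other $z_{ij}$ up to $D$. The costs do not increase, and $(\tau\sum_jz_{ij}^px_j^*)^{1/p}$ grows by at most $\eta$. If $b_j=\infty$, then $z_{ij}=1$, as the costs are finite. Any remaining $z_{ij}\notin D_j$ has $g_j<\tau z_{ij}^p/M\le\tau$, so $b_j=g_j<\tau z_{ij}^p/M$. Reset these $z_{ij}$ to~0. This raises the cost in each realization, and hence the CVaR, by at most $(\nu_0+\eta)^p/M\le(2\eta)^p\le2\eta$.

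Let $t_0\le1+2\eta$ be a minimizer in~(\ref{cvar}) for the new costs. It remains to choose $t\in D\cap[t_0,t_0+\eta]$ and $\nu\in D\cap[\nu_0+\eta,\nu_0+2\eta]$.
\end{proof}

The next lemma provides relaxations that can be rounded with a small variance. It uses the familiar devices of guessing the heavy elements (see, e.g.,~\cite{CVZ}) and of rounding the weights along a path~\cite{H92}.

\begin{lem}\label{var}
In polynomial time one can construct a list of polytopes $\mathcal{Y}$, given by separation oracles or by extended formulations, whose union contains each $\x\in\mathcal{X}$ with $\g^T\x\le1$. For each $\y\in\mathcal{Y}$ with $\g^T\y\le1$, there is a random vector $\X\in\mathbb{Z}^n_+$ with $\E\X=\y$ and
\begin{equation}\label{smallvar}
\E\big(\pmb{f}^T(\X-\y)\big)^2\le\sigma\qquad\text{for all }\pmb{0}\le\pmb{f}\le\g.
\end{equation}
For matroids, $\mathcal{Y}$ is a face of the base polytope and $\X=\X^{\y}$. For paths, $\X$ counts the arcs of a source-sink walk, and it is a sum of independent vectors whose distributions can be listed in polynomial time.
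\end{lem}
\begin{proof}
For matroids, fix the coordinates with $g_j>\sigma$ to 0 or~1, in all ways that use at most $1/\sigma$ ones. The variance is $\sum_jf_j^2y_j(1-y_j)\le\sigma\g^T\y\le\sigma$.

Consider now a path of $\g$-weight at most~1. Cut it into segments greedily: start a segment with the next arc, and extend it as long as its weight stays at most $\sigma/2$. Each segment is a single arc or has weight at most $\sigma/2$. Two consecutive segments together weigh more than $\sigma/2$, so there are at most $4/\sigma+1$ segments. We enumerate the single-arc segments and the endpoints of the other segments.

Let $\g'$ be $\g$ rounded up to multiples of $\sigma/(2n)$. A segment of the second kind is a walk between its endpoints with at most $n$ arcs and $\g'$-weight at most $\sigma$. All such walks are the source-sink paths of an acyclic network of polynomial size, whose nodes record the current node, the number of arcs used and the $\g'$-weight so far. Let $\mathcal{Y}$ consist of the sums of the fixed arcs and of one unit flow from each network, projected onto the original arcs.

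Decompose each flow into polynomially many walks, and choose one walk $\X_h$ from each decomposition independently. Together with the fixed arcs, they form $\X$. The variance in~(\ref{smallvar}) is at most $\sum_h\E(\g^T\X_h)^2\le\sigma\sum_h\E\,\g^T\X_h\le\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{large}]
For each $V$, each $\mathcal{Y}$ and all $\nu,t\in D$, we look for a solution to the following linear system. Its variables are $\y\in\mathcal{Y}\cap[0,1]^n$, $y_{ijz}\ge0$ for $z\in D_j$, and $U_{ij}\ge0$.
\begin{equation}\label{lp}
\begin{array}{ll}
\g^T\y\le1,\qquad\tau\sum_{j\in H}y_j\le\nu^p,\\[1mm]
\sum_zy_{ijz}=y_j,\qquad U_{ij}\le ty_j,\qquad U_{ij}\le\sum_zc_{ij}(z)y_{ijz},&i\in[N],\ j\in[n],\\[1mm]
\tau\sum_{j,z}z^py_{ijz}\le\nu^p,\qquad\sum_jU_{ij}\le t,&i\in[N],\\[1mm]
\nu+t+\frac1{\alpha N}\sum_{i,j}\big(\sum_zc_{ij}(z)y_{ijz}-U_{ij}\big)\le1+5\eta.
\end{array}
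\end{equation}
For the right $V$, one of these systems is feasible by Lemmas~\ref{struct} and~\ref{var}. Indeed, take $\y=\x^*$, put the whole of $y_j$ on $z=z_{ij}$, and choose $\sum_jU_{ij}=\min\{t,\sum_jc_{ij}(z_{ij})x_j^*\}$.

Given any solution to~(\ref{lp}), define for $y_j>0$
\[
\bar z_{ij}=\sum_zz\frac{y_{ijz}}{y_j},\qquad f_{ij}=\tau\sum_zz^p\frac{y_{ijz}}{y_j},
\]
and let $u_{ij}$ be $U_{ij}/y_j$ rounded down to a multiple of $\eta/(3n)$. For $y_j=0$, take any $\bar z_{ij}\in D_j$, $f_{ij}=\tau\bar z_{ij}^p$ and $u_{ij}=0$. Let $\pmb{c}_i=(c_{ij}(\bar z_{ij}))_{j\in[n]}$, and let $\pmb{f}_0$ be $\tau$ times the characteristic vector of $H$. Since $z^p$ is convex and $c_{ij}(z)$ is affine, we have
\begin{gather}
\tau\bar z_{ij}^p\le f_{ij}\le Mg_j,\qquad\pmb{f}_i^T\y\le\nu^p,\qquad\pmb{f}_0\le\g,\qquad\pmb{f}_0^T\y\le\nu^p,\label{p1}\\
0\le u_{ij}\le\min\{t,c_{ij}(\bar z_{ij})\},\qquad\pmb{u}_i^T\y\le t,\qquad\nu+t+\frac1{\alpha N}\sum_i(\pmb{c}_i-\pmb{u}_i)^T\y\le1+6\eta.\label{p2}
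\end{gather}
Keeping $\y$ fixed, define for $\x\in\mathbb{Z}^n_+$
\begin{align*}
\Phi(\x)={}&\nu+\eta+mt+\frac1{\alpha N}\sum_{i=1}^N\Big([\pmb{u}_i^T\x-mt]_++(\pmb{c}_i-\pmb{u}_i)^T\x+2M^3\big(\pmb{f}_i^T(\x-\y)\big)^2\Big)\\
&+5M^2\big(\pmb{f}_0^T(\x-\y)\big)^2+5\big(\g^T(\x-\y)\big)^2.
\end{align*}

We first show that
\begin{equation}\label{cert}
\Phi(\x)\le5,\quad\x'\in\mathcal{X},\quad\x'\le\x\qquad\Longrightarrow\qquad F(\x')\le\Phi(\x).
\end{equation}
All terms of $\Phi$ are nonnegative. So $\Phi(\x)\le5$ implies $\g^T\x\le2$ and $\pmb{f}_0^T\x\le\nu^p+1/M\le(\nu+\eta)^p$. We construct a feasible solution to~(\ref{dualF}) for $\x'$ with $\lambda=(\nu+\eta)/r$. For each $i$ there are two cases.
\begin{enumerate}
\item If $\pmb{f}_i^T(\x-\y)\le1/M$, take $\pmb{z}_i=\bar{\pmb{z}}_i$. By~(\ref{p1}), $\tau\|\pmb{z}_i\circ\x'\|_p^p\le\pmb{f}_i^T\x\le(\nu+\eta)^p=\tau\lambda^p$. The cost in realization $i$ is at most $\pmb{c}_i^T\x$.
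\item Otherwise, let $\pmb{z}_i$ be the characteristic vector of $H$. Then $\tau\|\pmb{z}_i\circ\x'\|_p^p\le\pmb{f}_0^T\x\le\tau\lambda^p$. Since $b_j\le Mg_j$ for $j\notin H$, the cost in realization $i$ is at most
\[
\pmb{c}_i^T\x+\sum_{j\notin H}b_jx_j\le\pmb{c}_i^T\x+2M\le\pmb{c}_i^T\x+2M^3\big(\pmb{f}_i^T(\x-\y)\big)^2.
\]
\end{enumerate}
Using the threshold $mt$ in~(\ref{cvar}) now gives~(\ref{cert}).

Next, let $\X$ be the random vector of Lemma~\ref{var}. For each $i$,
\[
mt+\frac1\alpha\E[\pmb{u}_i^T\X-mt]_+\le\kappa t.
\]
For matroids this is Lemma~\ref{poisson}. For paths it holds because $m=0$ and $\pmb{u}_i^T\y\le t$. Apply~(\ref{smallvar}) to $\pmb{f}_i/M$, $\pmb{f}_0$ and $\g$. As $1/\alpha\le3$, the squares contribute at most $(6M^5+5M^2+5)\sigma\le\eta$ to $\E\Phi(\X)$. Together with~(\ref{p2}), this yields
\[
\E\Phi(\X)\le\kappa(1+6\eta)+2\eta\le\kappa+20\eta\le5.
\]

Finally, we find $\x$ with $\Phi(\x)\le\E\Phi(\X)$ deterministically. For matroids, $\Phi$ has the form required in Lemma~\ref{swap}. The expectations of its linear and quadratic terms are explicit, and those of $[\pmb{u}_i^T\x-mt]_+$ are computed by dynamic programming. We get a base $\x'=\x$. For paths, $m=0$, so $\Phi$ is a quadratic polynomial on $\mathbb{Z}^n_+$. We fix the independent walks one at a time without increasing the conditional expectation. The resulting walk $\x$ contains a path $\x'\le\x$.

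Implication~(\ref{cert}) holds in every trial, whether or not the guesses are right. Among the trials with $\Phi(\x)\le5$, we return the solution $\x'$ with the smallest bound $V\Phi(\x)$. In the original units, $F(\x')\le(\kappa+20\eta)(1+\eta)F(\x^*)$. This is at most $(\kappa+\delta)F(\x^*)$ for $\eta\le\delta/25$.
\end{proof}

Since $1/3<1/e$, Proposition~\ref{qone} and Theorems~\ref{matroid}, \ref{distort} and~\ref{large} cover all cases of Theorem~\ref{main}(a). This completes the proof of Theorem~\ref{main}.

\section{Conclusions}

We have determined how well the Wasserstein robust representatives selection, spanning tree and shortest path problems can be approximated when the support is a bounded or unbounded box. The thresholds, $\rho(\alpha)$ for the first two problems and $1/\alpha$ for the third, depend neither on the radius nor on the norm. For general convex supports no constant ratio is possible unless P${}={}$NP.

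Several questions remain. The algorithm of Theorem~\ref{large} is of theoretical interest only, because the degree of its running time depends on $\delta$ and $q$. The algorithm of Theorem~\ref{distort} is much simpler and would be worth testing in practice. The thresholds for assignments and cuts with $\alpha>1/2$ and $q>1$ are not determined here, nor are those for ellipsoidal supports.

\appendix
\section{Appendix}\label{app}

\begin{proof}[Proof of Lemma~\ref{dual}]
Recall that ${\rm CVaR}^\alpha[Z]$ is the largest mean of $Z$ over a submeasure of mass $\alpha$, that is, the maximum of $\frac1\alpha\E(\chi Z)$ over $0\le\chi\le1$ with $\E\chi=\alpha$.

Given a feasible solution to~(\ref{primalF}), move the mass $\alpha w_i\le1/N$ from $\hxi_i$ to $\hxi_i+\De_i$. The transport cost is at most $\alpha r=\epsilon$, and the moved part has mass $\alpha$. So $F(\x)$ is at least the supremum. Conversely, take $\mathbb{Q}\in\mathbb{B}_\epsilon$, a coupling of cost at most $\epsilon$, and a submeasure of the coupling that attains the CVaR. Let $\alpha w_i$ be the mass of this submeasure coming from $\hxi_i$, and let $\pmb{\xi}_i\in\Xi$ be the barycenter of its destinations ($\pmb{\xi}_i=\hxi_i$ if $w_i=0$). Then $\pmb{w}\in W$, the CVaR equals $\sum_iw_i\pmb{\xi}_i^T\x$, and $\sum_iw_i\|\pmb{\xi}_i-\hxi_i\|_q\le r$ by Jensen's inequality. The vectors $\De_i=[\pmb{\xi}_i-\hxi_i]_+$ are feasible and give at least this value. This proves~(\ref{primalF}).

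In the variables $w_i$ and $\pmb{\Gamma}_i=w_i\De_i$, problem~(\ref{primalF}) maximizes a linear function over a convex set, subject to the convex constraint $\sum_i\|\pmb{\Gamma}_i\|_q\le r$. Its value is finite, and for $r>0$ the constraint is strict at $\pmb{\Gamma}_i=\pmb{0}$. Lagrange duality gives
\[
F(\x)=\min_{\lambda\ge0}\big(\lambda r+\CV[v_i(\lambda)]\big),\qquad v_i(\lambda)=\hxi_i^T\x+\sup_{\pmb{0}\le\De\le\pmb{d}_i}\big(\De^T\x-\lambda\|\De\|_q\big).
\]
Write $\lambda\|\De\|_q=\max\{\De^T\pmb{z}:\|\pmb{z}\|_p\le\lambda\}$. This ball is compact, so the minimax theorem yields
\[
v_i(\lambda)=\hxi_i^T\x+\min_{\|\pmb{z}\|_p\le\lambda}\sum_jd_{ij}[x_j-z_j]_+.
\]
Projecting each $z_j$ onto $[0,x_j]$ increases neither the norm nor the sum, and~(\ref{dualF}) follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{swap}]
The function $\Psi(\y)=\E\Phi(\X^{\y})$ is multilinear. Its mixed second derivatives are nonnegative, because $\varphi(s+a+a')-\varphi(s+a)-\varphi(s+a')+\varphi(s)\ge0$ for convex $\varphi$ and $a,a'\ge0$. Hence $\Psi$ is concave in each direction that raises one coordinate and lowers another by the same amount.

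In polynomial time, $\y$ can be written as a convex combination of at most $n+1$ bases~\cite{GLS}. Take two distinct bases $B_1,B_2$ in it. By the symmetric exchange property, there are $j\in B_1\setminus B_2$ and $j'\in B_2\setminus B_1$ such that $B_1-j+j'$ and $B_2-j'+j$ are bases. Replacing $B_1$ with the former, or $B_2$ with the latter, moves $\y$ in opposite directions along a line on which $\Psi$ is concave. So one of the two moves does not increase $\Psi$, and we make it. Each move reduces $|B_1\setminus B_2|$. After at most $n$ moves the two bases coincide and can be merged. After at most $n$ merges a single base $\x'$ remains, and $\Phi(\x')=\Psi(\x')\le\Psi(\y)$.
\end{proof}

\end{document}
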